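# Corners Remove the Critical Learning Rate of Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear neural networks there is a step-size beyond which gradient descent reaches a minimum only from a set of measure zero. We determine the piecewise smooth activations for which this remains true under the squared loss. If the activation is continuously differentiable, a trainable output bias forces such a threshold, uniformly in the architecture. If the activation has a corner, there is none. For every dataset of at least five points with scalar labels and every step-size, a network with three hidden layers then converges geometrically to zero loss from an open set of initializations. For ReLU, one architecture serves all step-sizes. The sharpness is at least 1 at every iterate, so it exceeds the stability limit $2/\eta$ by an arbitrarily large factor. On large datasets the initialization need not even depend on the step-size: a single open set works throughout any prescribed compact range.

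## 1 Introduction

Near a minimum of a smooth loss, a step of gradient descent multiplies the error by $I-\eta H$, where $\eta$ is the step-size and $H$ the Hessian. A minimum is therefore unstable when its *sharpness*, the largest eigenvalue of $H$, exceeds $2/\eta$. Crăciun and Ghoshdastidar [1] turned this into a global statement for linear networks: above a critical step-size, almost no initialization converges to a minimum. They asked whether the same holds for non-linear networks, and singled out ReLU.

Their argument has two ingredients. The first is that preimages of null sets under the gradient descent map are null. They have since proved this for ReLU networks at almost every step-size [2]. The second is a lower bound on the sharpness, and a trainable output bias $b$ supplies one. For the mean squared loss $L$ in (2) below,

$$\partial^2L/\partial b^2=1 \tag{1}$$

everywhere, whatever the data and the architecture. One therefore expects $\eta=2$ to be a universal ceiling. We study the following question.

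**For which activation functions is there a step-size beyond which gradient descent cannot converge?**

**We show that a ceiling valid for all architectures exists if and only if the activation has no corner.** In particular, the impossibility theorem of [1] is false for deep ReLU networks, on every dataset that is not very small. The trajectories we construct change their activation pattern at each step. Every pattern is unstable on its own, but the next one undoes its expansion.

### 1.1 Technical Contributions

1. We classify the activations that admit a critical step-size (Theorem 7). The labels are arbitrary, and all weights and biases are trained.

2. We show that alternation between two activation patterns is limited by the *geometric mean* of the eigenvalues of a kernel matrix, and not by the largest eigenvalue (Lemma 4 and Remark 1). Deep networks have minima at which this mean is arbitrarily small (Proposition 6).

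3. At every step-size we obtain compact forward-invariant sets with non-empty interior and arbitrarily small loss (Corollary 8). For these networks, this answers the last question in [1].

4. A second mechanism gives ReLU networks that converge from one open set for all step-sizes in a prescribed compact interval (Theorem 10).

**Example 1.** Fix $a\in\mathbb R$ and put

$$Z=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad A=\frac{(I-Z)^T}{\sqrt2},\qquad B=\frac{(I+Z)^T}{\sqrt2}.$$

The two losses $L_\pm(p,q)=\frac12|Ap\pm Bq|^2$ on $\mathbb R^2\times\mathbb R^2$ both have sharpness $1+a^2$. For $\eta=1$ and $|a|>1$, gradient descent on either one diverges from almost every point. Alternating between them sends *every* point to the origin in four steps, as follows from (5) below. A corner allows a single loss to perform such an alternation by itself.

## 2 Related Work

We first recall results on smooth losses, then results on non-differentiable minima, and finally the ideas that we borrow.

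### 2.1 Critical Step-Sizes

Ahn, Zhang and Sra [3] showed that sharp minima attract only a null set when the gradient descent map is non-singular. Chemnitz and Engel [4] treated the stochastic case. Fang, Calhoun and Bi [5] recently computed the exact threshold for linear networks, whose existence was the subject of [1]. The oscillations near and beyond the threshold are studied in [6–8].

For the logistic loss, training can succeed at arbitrarily large step-sizes [9, 10]. There the curvature vanishes together with the loss, which (1) rules out in our setting.

### 2.2 Non-Differentiable Minima

The closest work is that of Mulayoff, Michaeli and Soudry [11]. They model the dynamics near a non-differentiable minimum as a switching system and derive necessary conditions for its stability. We use the same viewpoint. Stability concerns all small perturbations of a minimum, whereas the question in [1] concerns a set of positive measure, so our results do not conflict with theirs. Josz and Lai [12] give sufficient conditions for a non-smooth minimum to be unstable.

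### 2.3 Switching and Matrix Analysis

That alternating between unstable linear maps can give a stable system is classical in control theory [13] and in accelerator physics [14]. The triangular factorization in Lemma 4 is a case of Horn's theorem [15], also called the geometric mean decomposition [16]. Rescaling units to change curvature without changing the function is the device of Dinh et al. [17].

## 3 Preliminaries

### 3.1 Neural Networks

**Definition 1 (Activations and corners).** An *activation* is a continuous function $\sigma:\mathbb R\to\mathbb R$ with finitely many *breakpoints*. These cut $\mathbb R$ into closed intervals, on each of which $\sigma$ is the restriction of a $C^2$ function. A breakpoint is a *corner* if the two one-sided derivatives differ there.

Thus tanh, GELU and squared ReLU have no corner, while ReLU, leaky ReLU, SELU and hard tanh have at least one.

A network with $h$ hidden layers of widths $d_1,\dots,d_h$ and $k$ outputs is given by

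$$\phi^0(x)=x,\qquad \phi^\ell(x)=\sigma\big(W_\ell\phi^{\ell-1}(x)+b_\ell\big),\qquad \Phi(\theta,x)=W_{h+1}\phi^h(x)+b_{h+1}.$$

The parameter $\theta\in\mathbb R^{d_\theta}$ collects all weights and biases. A dataset consists of $n$ *distinct* inputs $x_i$ with labels $y_i\in\mathbb R^k$. Put $N=nk$. The residual $r(\theta)\in\mathbb R^N$ has coordinates $r_a=\Phi_c(\theta,x_i)-y_{ic}$, indexed by pairs $a=(i,c)$. The loss is

$$L(\theta)=\frac1{2n}|r(\theta)|^2. \tag{2}$$

Let $g^\ell_a$ be the derivative of $r_a$ with respect to the pre-activations of layer $\ell$ at $x_i$, where layer $h+1$ is the output. The chain rule gives

$$\langle\nabla r_a,\nabla r_{a'}\rangle=\sum_{\ell=1}^{h+1}\langle g^\ell_a,g^\ell_{a'}\rangle\Big(1+\langle\phi^{\ell-1}(x_i),\phi^{\ell-1}(x_{i'})\rangle\Big). \tag{3}$$

We call $\theta$ *regular* if no hidden pre-activation on the data is a breakpoint. Regular points form an open set. Its complement is null by Fubini's theorem, since each pre-activation is its own bias plus a function of the other parameters. By (1), the sharpness is at least 1 at every regular point.

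### 3.2 Gradient Descent

The gradient descent map is

$$G(\theta)=\theta-\frac\eta n\,Dr(\theta)^Tr(\theta).$$

Here $Dr$ is computed by backpropagation, with any fixed convention for $\sigma'$ at the corners. We write $M=\{L=0\}$, and $W^s(M)$ for the set of initializations whose trajectory converges to a point of $M$.

The next statement follows the standard argument of [1–3, 5]. We include it to cover all activations in Definition 1.

**Proposition 1 (Minima without corners are not reached).** For all but countably many $\eta>2$, the following holds in every architecture. Only a null set of initializations converges to points of $M$ at which no pre-activation is a corner.

*Proof.* There are countably many architectures, so fix one. Let $E_\eta$ be the set of regular points at which $1/\eta$ is an eigenvalue of the Hessian. Each point lies in at most $d_\theta$ of these sets, so their Gaussian measures sum to at most $d_\theta$. Hence $E_\eta$ is null for all but countably many $\eta$. For such $\eta$, the map $G$ is a local diffeomorphism almost everywhere, and preimages of null sets are null.

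Let $\theta^*\in M$ have no pre-activation at a corner. Near $\theta^*$ the Jacobian $Dr$ is Lipschitz, and $r(\theta^*)=0$. On a small ball, $G$ therefore differs from the linear map $I-\frac\eta nDr(\theta^*)^TDr(\theta^*)$ by a map with arbitrarily small Lipschitz constant $\epsilon$.

By (1), this symmetric linear map has an eigenvalue below $-1$. Let $E$ be the sum of its eigenspaces of modulus greater than 1, and let $\lambda>1$ be the least such modulus. Take $4\epsilon<\lambda-1$. Suppose that two distinct trajectories stay in the ball and that their difference $\Delta$ satisfies $|\Delta_E|\ge|\Delta_{E^\perp}|$. This inequality persists, and $|\Delta_E|$ grows at each step by a factor of at least $\lambda-2\epsilon$, which is impossible.

The points that stay in the ball thus lie on a Lipschitz graph over $E^\perp$, a null set. Countably many balls cover the minima in question, and taking iterated preimages finishes the proof. ∎

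## 4 Main Results: Activations with a Corner

We first reduce convergence to a property of a linear map. We then construct such a map from two unstable steps, and realize these steps in a network.

### 4.1 Following a linear model

**Definition 2 (Guide).** A *guide of rate* $\mu\in(0,1)$ on a Euclidean space $E$ is a triple $(T,\mathcal C,\zeta_0)$ with the following properties.

- $T$ is linear, and $\mu$ is a simple eigenvalue of $T$ that exceeds all others in modulus.
- $\mathcal C\subset E\setminus\{0\}$ is an open cone.
- $\mathcal C$ contains $T^t\zeta_0$ for every $t\ge0$, and also $\zeta_\infty=\lim_t\mu^{-t}T^t\zeta_0$.

**Lemma 2 (Guides tolerate errors).** Given a guide and $\rho\in(\mu,1)$, there are $\epsilon\in(0,|\zeta_0|/2)$ and $C>0$ with the following property. If $\alpha>0$ and a finite sequence $(\zeta^t)$ satisfies

$$|\zeta^0-\alpha\zeta_0|\le\epsilon\alpha,\qquad |\zeta^{t+1}-T\zeta^t|\le\epsilon|\zeta^t|,$$

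then $\zeta^t\in\mathcal C$ and $|\zeta^t|\le C\alpha\rho^t$ for all its terms.

We call such an $\epsilon$ a *tolerance*.

*Proof.* Write $\zeta=\lambda\zeta_\infty+\zeta^\perp$ along the invariant splitting. Choose a norm in which $\|T\zeta^\perp\|\le\mu'\|\zeta^\perp\|$ with $\mu'<\mu$. For small $\beta>0$, the open cone $\mathcal C'=\{\|\zeta^\perp\|<\beta\lambda\}$ lies in $\mathcal C$. A perturbed step from $\mathcal C'$ gives

$$\lambda_{\rm new}=(\mu+O(\epsilon))\lambda,\qquad \|\zeta^\perp_{\rm new}\|\le(\mu'\beta+O(\epsilon))\lambda.$$

For small $\epsilon$, the step stays in $\mathcal C'$ and multiplies $\lambda$ by at most $\rho$. The exact orbit of $\zeta_0$ enters $\mathcal C'$ after finitely many steps inside $\mathcal C$. By continuity and homogeneity, so does the perturbed one if $\epsilon$ is small. ∎

**Proposition 3 (Trapping).** Let $\epsilon$ be a tolerance of a guide, and let $S$ be a linear isometry of $E$. Let $\zeta$ be a $C^1$ map from a neighborhood of $\theta^*$ to $E$, with $\zeta(\theta^*)=0$ and $D\zeta(\theta^*)$ surjective. Suppose that for all $\theta$ near $\theta^*$ and all $t$ with $S^t\zeta(\theta)\in\mathcal C$,

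$$|r(\theta)|=O(|\zeta(\theta)|),\qquad |S^{t+1}\zeta(G(\theta))-TS^t\zeta(\theta)|\le\epsilon|\zeta(\theta)|. \tag{4}$$

Then for small $R>0$ the set

$$U=\{\theta:\ |\theta-\theta^*|<R,\ \ |\zeta(\theta)-\alpha\zeta_0|<\epsilon\alpha\text{ for some }\alpha>0\}$$

is open, non-empty and contained in $W^s(M)$. Its trajectories satisfy $S^t\zeta(\theta_t)\in\mathcal C$ and $|r(\theta_t)|=O(R\rho^t)$.

*Proof.* The set is non-empty because $\zeta$ is a submersion at $\theta^*$. On $U$ we have $\alpha=O(R)$. As long as the trajectory stays where (4) holds, Lemma 2 applies inductively to $S^t\zeta(\theta_t)$. Since $Dr$ is locally bounded, $|\theta_{t+1}-\theta_t|=O(|r(\theta_t)|)=O(R\rho^t)$. For small $R$ the trajectory therefore never leaves that neighborhood, and it converges to a point with $r=0$. ∎

### 4.2 Two unstable steps can contract

Consider a residual that equals $u+v$ at even times and $u-v$ at odd times, where $u$ and $v$ are linear in $\theta$. Suppose that

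$$\tfrac\eta nDu\,Du^T=P,\qquad \tfrac\eta nDv\,Dv^T=Q,\qquad Du\,Dv^T=0.$$

In the variables $u$ and $w=(-1)^tv$, every step of gradient descent is the same map

$$T(P,Q)=\begin{pmatrix}I-P&-P\\Q&Q-I\end{pmatrix}=\begin{pmatrix}I&0\\0&-I\end{pmatrix}-\begin{pmatrix}P\\-Q\end{pmatrix}\begin{pmatrix}I&I\end{pmatrix}.$$

The matrix determinant lemma gives

$$\det(\mu I-T)=\det\big(\mu^2I+\mu(P-Q)+P+Q-I\big).$$

If $2P=(I-Z)^T(I-Z)-\tau^2I$ and $2Q=(I+Z)^T(I+Z)-\tau^2I$ for some matrix $Z$, this becomes

$$\det(\mu I-T)=\det\big((\mu I-Z)^T(\mu I-Z)-\tau^2I\big). \tag{5}$$

For $\tau=0$ only the eigenvalues of $Z$ matter, however large its norm is.

**Lemma 4 (A small determinant suffices).** Let $P_0\succ0$ be an $N\times N$ matrix with $\det(2P_0)<1$, and let $0<\rho<1$. There are $P\succ P_0$ and $Q\succ0$ such that $T(P,Q)$ has a simple eigenvalue $\mu\in(0,\rho)$ exceeding all others in modulus. They can be chosen so that its eigenvector $(u,w)$ has $w_a\neq0$ for every $a$.

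*Proof.* We first show that every $\Sigma\succ0$ with $\det\Sigma=1$ equals $V^TV$ in some orthonormal basis, where $V$ is upper triangular with unit diagonal. The eigenvalues of $\Sigma^{-1}$ have product 1, so some unit vector $e$ has $e^T\Sigma^{-1}e=1$. The compression of $\Sigma$ to $e^\perp$ has determinant $\det\Sigma\cdot e^T\Sigma^{-1}e=1$. By induction, all leading principal minors equal 1 in a suitable orthonormal basis. Take $V$ to be the Cholesky factor.

Apply this to $\Sigma=2P_0/\det(2P_0)^{1/N}\succ2P_0$, and set

$$Z=I-V+\nu e_1e_1^T.$$

Choose $\nu\in(0,\rho/2)$ so small that $(I-Z)^T(I-Z)\succ2P_0$. The eigenvalues of $Z$ are $\nu,0,\dots,0$. Define $P$ and $Q$ as in (5). For small $\tau>0$ they satisfy $P\succ P_0$ and $Q\succ0$.

At $\tau=0$ the polynomial (5) is $\mu^{2N-2}(\mu-\nu)^2$. For small $\tau$ it therefore has $2N-2$ roots of modulus less than $\nu/2$. The least singular value of $\mu I-Z$ vanishes at $\mu=\nu$, and exceeds $\tau$ at $\mu=\nu/2$ and $\mu=2\nu$. Hence the two remaining roots lie in $(\nu/2,\nu)$ and $(\nu,2\nu)$. The larger one is the required eigenvalue.

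Its eigenvector satisfies $(1+\mu)w=Q(u+w)$, so $w\neq0$. Conjugating $P$ and $Q$ by a rotation close to the identity makes all coordinates of $w$ non-zero and preserves $P\succ P_0$. ∎

**Remark 1 (The determinant is the right quantity).** If $T(P,Q)$ has spectral radius below 1, then $\det(2P)=\det(I-T)<4^N$. For a given lower bound $P\succeq P_0$, stable alternation thus requires $(\det P_0)^{1/N}<2$, and Lemma 4 shows that $(\det P_0)^{1/N}<1/2$ is enough. Without alternation the condition is $\lambda_{\max}(P_0)<2$.

### 4.3 Realizing the alternation in a network

Fix a corner $z_*$ of $\sigma$, with right and left derivatives $p+\Delta$ and $p-\Delta$, where $\Delta\neq0$.

**Lemma 5 (Interpolation of values and slopes).** For distinct reals $\xi_1,\dots,\xi_n$ there are affine functions $\omega_1,\dots,\omega_{2n}$ such that no $\omega_j(\xi_i)$ is a breakpoint and the linear map

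$$\nu\longmapsto\big(\psi(\xi_i),\psi'(\xi_i)\big)_{i=1}^n,\qquad \psi=\sum_j\nu_j\,\sigma\circ\omega_j,$$

is invertible.

*Proof.* Choose $\alpha>0$ so that $z_*+\alpha(\xi_j-\xi_i)$ is not a breakpoint for $j\neq i$. It suffices to show that the vectors $(\sigma(\alpha\xi_i+\beta),\sigma'(\alpha\xi_i+\beta))_i$ span $\mathbb R^{2n}$, as $\beta$ ranges over the values that avoid breakpoints. Suppose that

$$\sum_i\big(c_i\,\sigma(\alpha\xi_i+\beta)+c_i'\,\sigma'(\alpha\xi_i+\beta)\big)=0$$

for all these $\beta$. The jump at $\beta=z_*-\alpha\xi_i$ gives $c_i'=0$. The jump of the derivative then gives $c_i=0$. ∎

We will build a point $\theta^*\in M$ at which exactly $N$ pre-activations on the data are breakpoints. All of them will equal $z_*$ and belong to the last hidden layer. Write $z(\theta)\in\mathbb R^N$ for their deviations from $z_*$.

For $e=\pm1$, let $r_e$ be the residual computed with a $C^2$ extension of the right piece ($e=1$) or left piece ($e=-1$) of $\sigma$ at these $N$ places. Near $\theta^*$ both maps are $C^2$, and $r=r_e$ wherever all coordinates of $ez$ are positive. Put

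$$u=\tfrac12(r_{1}+r_{-1}),\qquad v=\tfrac12(r_{1}-r_{-1}).$$

**Proposition 6 (Realization).** Let $h\ge3$, $n\ge3k+2$ and $\eta>0$. There are widths and a matrix $P_0\succ0$ with $\det(2P_0)<1$ such that the following holds. For all $P\succ P_0$, $Q\succ0$, signs $\chi\in\{\pm1\}^N$ and $\epsilon>0$, there is a point $\theta^*\in M$ as above with these properties:

1. $v=\Gamma(\theta)z$ near $\theta^*$, where $\Gamma$ is continuous and $\Gamma(\theta^*)$ is a positive multiple of $\operatorname{diag}\chi$.
2. $\big\|\frac\eta nDr_e\,Dr_{e'}^T-(P+ee'Q)\big\|\le\epsilon$ at $\theta^*$, for all $e,e'=\pm1$.

If $\sigma$ is positively homogeneous, any hidden widths of at least $4N+1$ will do.

*Proof.* Fix an open interval $J$ without breakpoints on which $\sigma'\neq0$, and a point $z_0\in J$. The *signal* of a unit with activation $\phi$ is $(\phi-\sigma(z_0))/\sigma'(z_0)$. Choose a linear functional $\xi$ with distinct values $\xi_i=\xi(x_i)$, and put $m=\frac13\min_{i\neq j}|\xi_i-\xi_j|$.

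The construction depends on a large integer $s$, on matrices $A,B\in\mathbb R^{N\times2N}$ with rows $A_a,B_a$, and on a small $\delta>0$. They will be chosen in this order. Weights that are not mentioned are zero. Surplus units have constant pre-activation $z_0$ and zero outgoing weights.

*Step 1: the units.* Each of the layers $1,\dots,h-1$ contains one *encoder*. The first has pre-activation $z_0+\delta\xi(x)$. Each later one has pre-activation $z_0$ plus the signal of its predecessor. Write the signal of the encoder in layer $\ell$ as $\delta\xi^\ell$. The values $\xi^\ell_i$ at $x_i$ tend to $\xi_i$ as $\delta\to0$.

Layer $h-1$ also contains:

- $2n$ *basis units* with pre-activations $\omega_j(\xi^{h-2})$, where the $\omega_j$ come from Lemma 5;
- $2N$ *levers* with constant pre-activation $z_0$. Their vector of signals $\lambda$ vanishes at $\theta^*$.

Layer $h$ contains three units for each $a=(i,c)$, indexed by $j\in\{-1,0,1\}$. Each is joined to output $c$ with weight $\alpha_a=\delta\chi_a/\Delta$. Their pre-activations are

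$$z_*+\delta\big(\xi^{h-1}-\xi^{h-1}_i+jm\big)+\frac{\langle\beta_{a,j},\lambda\rangle}{\alpha_a},\qquad \beta_{a,0}=\frac{B_a}\Delta,\quad \beta_{a,\pm1}=\frac{\pm A_a-B_a}{2\Delta}.$$

Together these triples contribute $O(\delta)$ to the outputs.

Layer $h$ also contains one *carrier* for each output $c$. Its pre-activation is a combination $\psi_c(\xi^{h-2})$ of the basis units, and it is joined to output $c$ with weight $\Lambda$. The output biases equal $-\Lambda\sigma(z_0)$. Fix $\Lambda$ so large that $\sigma(z_0)+y_{ic}/\Lambda\in\sigma(J)$ for all $i,c$. For small $\delta$, Lemma 5 lets us choose $\psi_c$ so that

$$r(\theta^*)=0,\qquad \psi_c(\xi^{h-2}_i)\in J,\qquad \psi_c'(\xi^{h-2}_i)=0. \tag{6}$$

As $\delta\to0$, the coefficients of $\psi_c$ converge to limits that do not depend on $A$, $B$ or $\chi$.

The only pre-activations at breakpoints are those of the middle unit of the triple $(i,c)$ at the input $x_i$. The two pieces of $\sigma$ differ at $z_*+z$ by $z$ times a continuous function with value $2\Delta$ at $0$. This gives property 1, with $\Gamma(\theta^*)=\delta\operatorname{diag}\chi$.

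*Step 2: amplification.* Replace each basis unit by $s^2$ copies and each carrier by $s^4$ copies, dividing the outgoing weights by the number of copies. This leaves the function unchanged. In (3), replacing a unit by $q$ copies multiplies its contribution to $\langle\phi,\phi\rangle$ by $q$ and its contribution to $\langle g,g\rangle$ by $1/q$.

For positively homogeneous $\sigma$, we obtain the same effect by multiplying the incoming weights and bias by $\sqrt q$ and dividing the outgoing weights by $\sqrt q$. In that case no layer needs more than $4N+1$ units.

*Step 3: the limit $\delta\to0$.* Formula (3) also computes $Dr_eDr_{e'}^T$, with the derivatives $g$ taken in the respective patterns. All activations stay bounded.

The derivatives $g$ at the triples are $O(\delta)$. They are also $O(\delta)$ at the encoders, because the path through the basis units contributes exactly zero by (6).

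Consider next the derivative of the output of the triple $a=(i,c)$ with respect to $\lambda$. At an input other than $x_i$, its three slopes have the same limit. Since $\sum_j\beta_{a,j}=0$, the derivative tends to zero. At $x_i$ it tends to

$$(p+e\Delta)\beta_{a,0}+(p+\Delta)\beta_{a,1}+(p-\Delta)\beta_{a,-1}=A_a+eB_a.$$

All activations of layer $h-2$ tend to $\sigma(z_0)$. With $c_0=1+d_{h-2}\sigma(z_0)^2$ we obtain

$$Dr_eDr_{e'}^T\longrightarrow K_s+c_0(A+eB)(A+e'B)^T. \tag{7}$$

The matrix $K_s\succeq0$ does not depend on $e,e',A,B$ or $\chi$. It has three parts.

- The output layer gives $s^4K'+K''$, with $K',K''\succeq0$ independent of $s$. The matrix $K'$ comes from the activations of the $k$ carriers and has rank at most $k^2$. The matrix $K''$ comes from the output biases and the constant activations, and has rank $k$.
- The parameters of the carriers give $s^{-4}O(s^2)=O(s^{-2})$.
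- The parameters of the basis units give $O(s^{-2})$.

*Step 4: the determinant.* For some constant $C>0$,

$$K_s\preceq\widehat K_s:=s^4K'+K''+Cs^{-2}I.$$

All eigenvalues of $\widehat K_s$ are $O(s^4)$, and all but $k^2$ of them are $O(1)$. At least $N-k^2-k$ of them equal $Cs^{-2}$. Therefore

$$\det\widehat K_s=O\big(s^{4k^2-2(N-k^2-k)}\big)=O\big(s^{2k(3k+1-n)}\big)\longrightarrow0.$$

Fix $s$ so that $P_0=\frac\eta n\widehat K_s$ satisfies $\det(2P_0)<1$. Given $P$ and $Q$, put

$$A=c_0^{-1/2}\Big(\big(\tfrac n\eta P-K_s\big)^{1/2}\quad 0\Big),\qquad B=c_0^{-1/2}\Big(0\quad \big(\tfrac n\eta Q\big)^{1/2}\Big).$$

The limit in (7) is then $\frac n\eta(P+ee'Q)$, and a small $\delta$ gives property 2. ∎

### 4.4 Dynamics of gradient descent

**Theorem 7 (Dichotomy).** Fix an activation $\sigma$ and a dataset with $n\ge3k+2$.

1. If $\sigma$ has no corner, then for all but countably many $\eta>2$ the set $W^s(M)$ is null in every architecture.
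2. If $\sigma$ has a corner, then for every $\eta>0$, $h\ge3$ and $\rho\in(0,1)$ there are widths for which $W^s(M)$ contains a non-empty open set. Trajectories from this set consist of regular points and satisfy $L(\theta_t)=O(\rho^{2t})$.
3. For ReLU and leaky ReLU, every fixed architecture with at least three hidden layers, each of width at least $4nk+1$, satisfies the conclusion of part 2 for all $\eta$ and $\rho$.

*Proof.* Part 1 is Proposition 1.

For parts 2 and 3, take $P_0$ from Proposition 6. Take $P$, $Q$ and the eigenvector $\zeta_0=(u_0,w_0)$ from Lemma 4, and put $\chi=\operatorname{sign}w_0$. For small $c>0$, the cone

$$\mathcal C=\{(u,w):\ \chi_aw_a>c\,|(u,w)|\text{ for all }a\}$$

contains $\zeta_0$. Thus $(T(P,Q),\mathcal C,\zeta_0)$ is a guide of rate less than $\rho$. Fix a tolerance for it.

Now take $\theta^*$ from Proposition 6, with a sufficiently small error in property 2. Put $\zeta=(u,v)$ and $S=\operatorname{diag}(I,-I)$. At $\theta^*$ the matrix $\frac\eta nD\zeta D\zeta^T$ is close to $\operatorname{diag}(P,Q)\succ0$, so $D\zeta(\theta^*)$ is surjective.

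Suppose that $\theta$ is near $\theta^*$ and $S^t\zeta(\theta)\in\mathcal C$, and let $e=(-1)^t$. By property 1, all coordinates of $ez=\Gamma(\theta)^{-1}ev$ are positive. Hence $\theta$ is regular, and $r=r_e=u+ev$ around it. A Taylor expansion gives

$$\zeta(G(\theta))=\zeta(\theta)-\tfrac\eta nD\zeta(\theta^*)Dr_e(\theta^*)^T(u+ev)+o(|\zeta(\theta)|)\qquad(\theta\to\theta^*).$$

By property 2, the linear part is as close as we wish to the step described in Section 4.2. So (4) holds near $\theta^*$, and Proposition 3 applies. ∎

**Corollary 8 (Forward-invariant sets).** In parts 2 and 3 of Theorem 7, every set $\{L\le\epsilon\}$ with $\epsilon>0$ contains a compact forward-invariant set with non-empty interior.

*Proof.* Take $R$ small in Proposition 3, and let $\mathcal B\subset U$ be a closed ball. The sets $G^t(\mathcal B)$ consist of regular points, so they are compact. They are uniformly bounded, and the loss on them is $O(R^2\rho^{2t})$. Taking the closure of their union adds only points of $M$, which are fixed. ∎

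## 5 Extension: One Initialization for a Range of Step-Sizes

The open set in Theorem 7 is tuned to $\eta$. We now remove this dependence for ReLU networks with scalar output. We use a long cycle of $D$ activation patterns. Each pattern expands one direction by a factor polynomial in $D$, and that direction then contracts for about $D$ steps before it is used again.

Fix $0<\eta_-<\eta_+$ and put $\kappa=1/(2\eta_+)$. Index $\mathbb R^D$ by $\mathbb Z/D\mathbb Z$. Let $(Sf)_j=f_{j+1}$, let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp$, and set

$$K=(D^2+\kappa)I-\tfrac\kappa2(S+S^{-1})\succeq D^2I.$$

Our linear model has state $\zeta=(f,o,o',p)$. Here $f,o\in\mathbb R^D$ and $o'\in\mathbf1^\perp$. The component $p$ lies in a Euclidean space of dimension at least 2 with a marked unit vector $\bar p$. For $\delta,\gamma>0$, define

$$\mathcal L_j(\zeta)=\tfrac12(f_j+o_j)^2+\tfrac\kappa2f^TK^{-1}f+\tfrac12|p+o_j'\bar p|^2,$$

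$$\mathcal G=\operatorname{diag}\big(K,\ \ 51\delta\Pi+\gamma(I-\Pi),\ \ 2\delta I,\ \ \kappa I\big).$$

The constants 51 and 2 are those produced by the network below. Let $S$ shift $f,o,o'$ and fix $p$. With $e_j$ denoting the standard basis vectors, put

$$T_\eta\zeta=S\big(\zeta-\eta\,\mathcal G\nabla\mathcal L_0(\zeta)\big),\qquad \zeta_0=(e_0-e_{-1},\ \mathbf1,\ 0,\ 0),$$

$$\mathcal C=\{\zeta:\ f_0+o_0-f_j-o_j>8|o'|+c|\zeta|\text{ for all }j\neq0\}.$$

**Lemma 9 (A guide for the whole range).** For every large $D$ there are $\delta,\gamma,c>0$ such that $(T_\eta,\mathcal C,\zeta_0)$ is a guide for all $\eta\in[\eta_-,\eta_+]$. These constants, and those of Lemma 2, can be chosen independently of $\eta$ and of the dimension of $p$.

The proof is in the appendix.

**Theorem 10 (Convergence without tuning).** Let $0<\eta_-<\eta_+$ and $Y>0$. There are $n_0$ and $h$ with the following property. For every dataset with $n\ge n_0$ and labels in $[-Y,Y]$, there are a ReLU network with $h$ hidden layers and a non-empty open set $U$ such that $U\subset W^s(M)$ for **every** $\eta\in[\eta_-,\eta_+]$. The convergence is geometric.

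*Proof.* Fix $D\ge16\kappa$ and the constants of Lemma 9. In this proof $\mathbb R^n$ carries the inner product $\frac1n\sum_i$, so that $L=\frac12\|r\|^2$. A star denotes an adjoint, and products of vectors are taken entrywise.

*Step 1: placing the model in $\mathbb R^n$.* Call a vector even or odd according to its symmetry under $i\mapsto n+1-i$. Put $a=(1+\kappa/D)^{-1/2}$. For large $n$, choose orthonormal even vectors $w,v_0,\dots,v_{D-1}$ such that the unit vector

$$aw+\frac{a\sqrt\kappa}{D}\sum_jv_j$$

is the all-ones vector. Then $\|w-\mathbf1\|^2=2-2a\le1/16$.

An odd unit vector with equally spaced entries has entries of modulus at most $\sqrt3$. Rescaling it gives an odd vector $\xi$ with distinct entries, $|\xi_i|\le4$ and $\|\xi w\|=1$.

Let $p$ range over the orthogonal complement of $w$ and the $v_j$, and take $\bar p=\xi w$. With $V=(v_0,\dots,v_{D-1})$, define linear maps

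$$\mathcal R_j\zeta=(f_j+o_j)w+o_j'\,\xi w+\sqrt\kappa\,VK^{-1/2}f+p.$$

Then $\mathcal L_j=\frac12\|\mathcal R_j\zeta\|^2$, and

$$\mathcal R_j(a\mathbf1,0,0,0)=\mathbf1\quad\text{for every }j. \tag{8}$$

For $1\le j<D$, set

$$u=\mathcal R_0\zeta,\qquad z_j=f_j+o_j-f_0-o_0,\qquad z_j'=o_j'-o_0'. \tag{9}$$

The map $\zeta\mapsto(u,z,z')$ is an isomorphism, with inverse bounded independently of $n$. Indeed, $z'$ determines $o'$. Then $u$ determines $f$, $p$ and $o_0$, and $z$ determines the rest of $o$. Also,

$$\mathcal R_j\zeta=u+(z_j+z_j'\xi)w,$$

with the convention $z_0=z_0'=0$.

*Step 2: the network.* Let $\tau>0$ be small. By Lemma 5, we can choose two layers of which the second is a single unit with activation $\tau(5+\xi_i)$ at $x_i$. No pre-activation in these layers is zero.

Layer 3 contains two units with activations $5+\xi$ and $5-\xi$. It also contains levers with zero incoming weights and bias $\tau$. Write their activations as $\tau+\lambda$. Layer 4 contains $D$ further levers of the same kind, with activations $\tau+\lambda'$.

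Since $a^2\mathbf1\mathbf1^T\preceq K$, there is a linear map $F$ into the state space with

$$FF^*=\operatorname{diag}\big(K-a^2\mathbf1\mathbf1^T,\ \gamma(I-\Pi),\ 0,\ \kappa I\big).$$

Let $\hat u_i$ and $\hat z_j$ be the linear forms in $(\lambda,\lambda')$ obtained by applying (9) to

$$F\lambda+(0,\sqrt\delta\,\Pi\lambda',0,0).$$

To pass a quantity $s$ that vanishes at $\theta^*$ through a layer, we use a *wire*: a unit with pre-activation $\tau+s/\tau$. From layer 4 on, one more unit passes along $\tau(5+\xi)$.

The $D-1$ layers after layer 4 compute

$$m_0=0,\qquad m_j=m_{j-1}+\operatorname{ReLU}(\hat z_j-m_{j-1}).$$

The $j$-th of them uses one *comparison unit*, with pre-activation $(\hat z_j-m_{j-1})/\tau$, together with wires.

The next layer contains wires and, for each $i$, two *gates* $\tau\operatorname{ReLU}(\pm(\xi-\xi_i)-d)$. Here $d$ is half the spacing of the $\xi_i$.

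The last hidden layer has one unit for each $i$. Its outgoing weight is $\alpha_i=\sqrt{y_i+Y+1}$. Its pre-activation is

$$\alpha_i+(\hat u_i+w_im_{D-1})/\alpha_i$$

minus a large multiple of the two gates of index $i$, so that it is active only at $x_i$. The output bias is $-Y-1$.

This defines a point $\theta^*\in M$ at which only the comparison units have zero pre-activation.

*Step 3: coordinates near $\theta^*$.* Replace the outputs of the comparison units by zero, and let $u(\theta)$ be the resulting residual. Write the activation of layer 2 at $x_i$ as $\tau(5+\xi_i(\theta))$. All other units from layer 2 to the last comparison layer are active on all inputs. So in this modified network the $j$-th comparison unit has pre-activation

$$\big(z_j(\theta)+z_j'(\theta)\xi_i(\theta)\big)/\tau,$$

where $z_j$ and $z_j'$ are smooth. Define $\zeta(\theta)$ from $(u,z,z')$ by (9).

We compute $D\zeta D\zeta^*$ at $\theta^*$ as a sum over parameters.

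- By (8), the output bias contributes $a^2\mathbf1\mathbf1^T$ to the $f$-block.
- The biases of the levers in layer 3 contribute $FF^*$.
- Consider the bias of a lever in layer 4 and its weights from the units $5\pm\xi$. They change the constant part of its output with gradient $(1,5,5)$, and the coefficient of $\xi$ with gradient $(0,1,-1)$. These gradients are orthogonal. The levers thus contribute $51\delta\Pi$ to the $o$-block and $2\delta I$ to the $o'$-block.
- The biases and outgoing weights of the last hidden layer affect only $u$. They contribute $\frac1n\operatorname{diag}(2\alpha_i^2)$ to $Du\,Du^*$, an operator of norm at most $(4Y+2)/n$.
- For fixed $n$, every remaining derivative is $O(\tau)$. A parameter of a wire or comparison unit acts through a factor $\tau$. The remaining incoming weights of the levers and of the last hidden layer multiply activations of size $O(\tau)$. The gates and the units that compute or carry $\xi$ have no first-order effect.

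Hence

$$D\zeta D\zeta^*=\mathcal G+O(1/n)+O_n(\tau).$$

The least eigenvalue of $\mathcal G$ is positive and independent of $n$. Choosing first $n_0$ and then $\tau$, we make $D\zeta(\theta^*)$ surjective and the error as small as we wish compared with the tolerance.

*Step 4: one step of gradient descent.* Let $\theta$ be near $\theta^*$ with $S^j\zeta(\theta)\in\mathcal C$, where $0\le j<D$. For each $i$, the number $z_j+z_j'\xi_i$ exceeds every other $z_l+z_l'\xi_i$ by at least $c|\zeta|$.

By induction on $l$, the true pre-activation of comparison unit $l$, multiplied by $\tau$, is

$$z_l+z_l'\xi_i-\max_{0\le l'<l}\big(z_{l'}+z_{l'}'\xi_i\big)+o(|\zeta|)\qquad(\theta\to\theta^*).$$

Thus unit $j$ is active if $j\ge1$, and all later comparison units are inactive.

Freeze the slopes that backpropagation assigns to the comparison units at $\theta$. There are finitely many possible choices. The resulting smooth network has the same residual and Jacobian at $\theta$, and its residual has the form

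$$u_i+\sum_{l\ge1}\Gamma_{il}(\theta)\big(z_l+z_l'\xi_i(\theta)\big)$$

with smooth $\Gamma_{il}$. At $\theta^*$, an active unit $j$ cancels $m_{j-1}$. So $\Gamma_{il}(\theta^*)$ equals $w_i$ for $l=j$ and zero otherwise, whatever the earlier slopes are. Consequently

$$r=\mathcal R_j\zeta+o(|\zeta|),\qquad Dr=\mathcal R_jD\zeta(\theta^*)+o(1),$$

and therefore

$$\zeta(G(\theta))=\zeta-\eta\,D\zeta(\theta^*)D\zeta(\theta^*)^*\,\nabla\mathcal L_j(\zeta)+o(|\zeta|).$$

We have $\mathcal L_j=\mathcal L_0\circ S^j$, and $S$ commutes with $\mathcal G$. Step 3 now gives (4), uniformly for $\eta\in[\eta_-,\eta_+]$. Since $\zeta$, $\zeta_0$ and all constants are independent of $\eta$, so is the set $U$ of Proposition 3. ∎

## 6 Discussion

A lower bound on the sharpness and a non-singular gradient descent map together rule out convergence at large step-sizes when the activation is continuously differentiable. We have shown that one corner defeats this conclusion, even when both hypotheses hold. Several questions remain.

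**How large is the set that converges?** Our open sets have positive probability under any initialization with a positive density. They are small, however, and lie near very unbalanced parameters. We make no claim about typical runs, and our results are consistent with the decline of the trapping region observed in [1]. We do not know the rate of that decline as $\eta\to\infty$.

**Are three hidden layers needed?** The levers in Proposition 6 sit above a layer whose activations are almost constant on the data, and below a layer that separates the inputs. Our proofs do not cover one or two hidden layers, or datasets with $n\le3k+1$.

**What happens with minibatches?** Both mechanisms use the full batch to select the next activation pattern. We do not know whether random minibatches restore a finite threshold.

**Do smooth networks have trapping regions at all step-sizes?** Without a corner, Theorem 7 excludes convergence to zero-loss minima but not a persistent oscillation. Our argument controls the movement of the weights through the summability of the residuals, so it does not extend to that case.

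## Appendix: Proof of Lemma 9

The map $T_\eta$ acts separately on $(f,o)$ and on $(o',p)$. After undoing the shifts, its iterates are steps on $\mathcal L_0,\mathcal L_1,\dots$ in cyclic order. Put $q=1-\eta\kappa$ and $\beta=\eta_-\kappa/2$, so that $\frac12\le q\le1-2\beta$. With $R_t=f_t(t)+o_t(t)$, the first block evolves by

$$f(t+1)=qf(t)-\eta R_tKe_t,\qquad o(t+1)=o(t)-\eta R_t\big(51\delta\Pi+\gamma(I-\Pi)\big)e_t.$$

All estimates below are uniform for $\eta\in[\eta_-,\eta_+]$.

### A.1 The case $\delta=\gamma=0$

Here $o$ is constant, and

$$R_t=o_t+q^tf_t(0)+\sum_{l=1}^tc_lR_{t-l},\qquad c_l=-\eta q^{l-1}K_{l,0}. \tag{10}$$

We have $c_1=\eta\kappa/2\in[\beta,\frac14]$ and $c_l=0$ for $1<l<D-1$. Moreover,

$$\sum_{l>1}|c_l|\le\frac{(D^2+\kappa)q^{D-2}}{\kappa}.$$

Take $D\ge4$ so large that

$$q^{D-1}+2\sum_{l>1}|c_l|\le\beta/2,\qquad \eta_-D^2\ge2.$$

In particular, $\sum_l|c_l|\le\frac12$.

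Starting from $\zeta_0$ we have $R_0=2$, and induction in (10) gives

$$1+\beta/2\le R_t\le2\quad\text{for all }t.$$

We claim that $f_{t-1}(t)\le-1$ and that $f_j(t)\le0$ for $j\not\equiv t$. This holds at $t=0$. For the induction step,

$$f_t(t+1)\le1-\eta D^2\le-1,\qquad f_{t-1}(t+1)\le-q+2c_1\le0.$$

The remaining coordinates other than $f_{t+1}$ are only multiplied by $q$. This proves the claim. The orbit is thus bounded and satisfies

$$f_t(t)+o_t-f_j(t)-o_j\ge\beta/2\qquad(j\not\equiv t). \tag{11}$$

If $o=0$, then (10) shows that $(R_t)$ is summable for every $f(0)$, so $f(t)\to0$. The spectrum of the first block therefore consists of $D$ eigenvalues inside the unit disc and the $D$-th roots of unity $\omega$, each of them simple.

A left eigenvector for $\omega$ is $\zeta\mapsto\frac1D\sum_j\omega^{-j}o_j$. By (10), the right eigenvector with $o_j=\omega^j$ satisfies

$$f_0+o_0=\frac1{1-\hat c(\omega)},\qquad \hat c(\omega)=\sum_lc_l\omega^{-l}.$$

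This number has positive real part, because $|\hat c(\omega)|\le\frac12$.

### A.2 Small positive $\delta$ and $\gamma$

First-order perturbation of a simple eigenvalue moves each $\omega\neq1$ to

$$\omega\Big(1-\frac{51\delta\eta}{D(1-\hat c(\omega))}\Big)+O\big((\delta+\gamma)^2\big).$$

The eigenvalue 1 does not move when $\gamma=0$, since $\sum_jo_j$ is then conserved. In general it therefore moves to the real number

$$\mu=1-\gamma\Big(\frac\eta{D(1-\hat c(1))}+O(\delta+\gamma)\Big).$$

The block $(o',p)$ does not depend on $\gamma$. If $\eta_+(2\delta+\kappa)\le1$, each of its steps is self-adjoint in the inner product given by $\mathcal G^{-1}$, with spectrum in $[0,1]$. Step $j$ strictly decreases the corresponding norm unless $p+o_j'\bar p=0$, in which case it fixes the state. If this happens for all $j$, then $o'$ is constant, so $o'=0$ and $p=0$. This block thus has spectral radius below 1.

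Choose $\delta$ small and then $\gamma$ much smaller. Then $\mu\in(0,1)$ is simple and exceeds all other eigenvalues in modulus.

It remains to check the orbit of $\zeta_0$, along which $o'=p=0$. At $\delta=\gamma=0$, the components of $\zeta_0$ along the eigenvectors with $\omega\neq1$ vanish. By continuity of the spectral projections they are small after the perturbation, and they do not grow under $\mu^{-1}T_\eta$. The remaining components consist of the dominant one and a part that decays at a uniform geometric rate.

Hence $\mu^{-t}T_\eta^t\zeta_0$ is close to the unperturbed orbit, uniformly in $t$. By (11), this sequence and its limit lie in $\mathcal C$ for a small $c>0$. So $(T_\eta,\mathcal C,\zeta_0)$ is a guide.

### A.3 Uniformity

Constants from Lemma 2 for one value of $\eta$ also serve for nearby values, after halving the tolerance. Compactness gives common constants on $[\eta_-,\eta_+]$.

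The component of $p$ orthogonal to $\bar p$ is simply multiplied by $q$. Replacing it by its norm preserves $|\zeta|$, membership in $\mathcal C$, and the hypotheses of Lemma 2. The constants for dimension 2 therefore serve in every dimension. ∎
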